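# A Short Convergence Proof for D-SPIDER-SFO on Nonconvex Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

D-SPIDER-SFO (Pan, Liu, and Wang 2020) combines the D² update with the SPIDER gradient estimator to find an $\epsilon$-approximate stationary point over a network at a cost of $\mathcal O(\epsilon^{-3})$ stochastic gradients. Its original analysis solves a second-order recurrence explicitly and estimates the resulting convolutions. We give a short proof that never solves the recurrence. Convexity of the squared norm controls the disagreement among workers, and orthogonality of the sampling errors controls the estimator. Our bound is at least as strong as the original in every term. We also show that the printed theorem needs a misprinted constant corrected and, for large inner batches, a step-size condition. The condition we use is one that its authors already impose in their corollary.

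## 1 Introduction

In decentralized optimization, workers minimize the average of their losses while communicating only with neighbors. Yuan et al. (2019) and Li, Shi, and Yan (2019) introduced an update, called exact diffusion or NIDS, that removes the bias caused by heterogeneous data. Tang et al. (2018) analyzed its stochastic version, D², for nonconvex losses. Alghunaim and Yuan (2022) obtained sharper network dependence through a primal-dual analysis, and Alghunaim and Yuan (2026) treated compressed communication.

A second line of work reduces the sampling cost. Nguyen et al. (2017) introduced a recursive gradient estimator, Fang et al. (2018) used it to reach cost $\mathcal O(\epsilon^{-3})$, and Wang et al. (2019) analyzed it with a constant step size. Pan, Liu, and Wang (2020), henceforth PLW, combined this estimator with D². Sun, Lu, and Hong (2020), Xin, Khan, and Kar (2022), and Chen, Wei, and Luo (2026) combined it with gradient tracking, which gives different algorithms. We know of no proof of the PLW theorem other than the original. Table 1 compares the closest arguments.

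**Table 1: How the analyses bound the disagreement among workers.**

| Analysis | Estimator | Method |
|---|---|---|
| Tang et al. (2018) | plain | closed-form solution and a convolution lemma |
| PLW | SPIDER | the same two lemmas, with real and trigonometric root estimates |
| Alghunaim and Yuan (2022) | plain | dual variables, changes of variables, and a similarity factorization |
| This paper | SPIDER | one convexity inequality for each sign of the eigenvalue |

This paper makes two contributions.

1. We derive the main theorem of PLW and its complexity corollary, with smaller constants, from three short and mutually independent lemmas. The only outside result needed is a textbook inequality for smooth convex functions.
2. We show by a three-worker example that the printed statement is false without two repairs.

**Notation.** For $Z\in\mathbb R^{N\times n}$, let $\bar z=Z\mathbf 1/n$ and $\bar Z=\bar z\mathbf 1^T$. Let $P=I-\mathbf 1\mathbf 1^T/n$, so that $Z=\bar Z+ZP$ is an orthogonal decomposition. For a random sequence $Z=(Z_k)$ and a fixed horizon $K\ge1$, put

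$$[Z]^2=\frac1{nK}\sum_{k=0}^{K-1}\mathbb E\|Z_k\|_F^2,\qquad \Delta Z_0=0,\qquad \Delta Z_k=Z_k-Z_{k-1}\quad(k\ge1).$$

Then $[\,\cdot\,]$ satisfies the triangle inequality, and $[\Delta Z]\le2[Z]$.

## 2 Basics and Motivation

The problem is

$$\min_{x\in\mathbb R^N}f(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad f_i(x)=\mathbb E_{\xi\sim\mathcal D_i}F_i(x;\xi),$$

where $f^*=\inf f$ is finite. Worker $i$ holds an iterate $x_{k,i}$ and a gradient estimate $g_{k,i}$. These are the columns of $X_k$ and $G_k$. We write $\partial f(X)=(\nabla f_1(x_1),\dots,\nabla f_n(x_n))$, and $\partial F(X;\xi_k)$ for its minibatch estimate at step $k$. Each worker's minibatch consists of fresh i.i.d. samples with unbiased gradients. Communication is multiplication by a symmetric doubly stochastic matrix $W$.

## 3 D-SPIDER-SFO

### 3.1 Settings and Assumptions

Fix a step size $\eta>0$ and positive integers $q,S_1,S_2$. Starting from $X_{-1}=X_0=0$ and $G_{-1}=0$, the algorithm computes

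$$G_k=\begin{cases}\partial F(X_k;\xi_k),& q\mid k\quad(\text{batch size }S_1),\\ G_{k-1}+\partial F(X_k;\xi_k)-\partial F(X_{k-1};\xi_k),& q\nmid k\quad(\text{batch size }S_2),\end{cases}$$

$$X_{k+1}=\big(2X_k-X_{k-1}-\eta(G_k-G_{k-1})\big)W.\tag{1}$$

We call step $k$ a *refresh* if $q\mid k$. Our assumptions are those of PLW.

**Assumption 1.** For all $i,x,x'$:

1. $\nabla f_i$ is $L$-Lipschitz.
2. $\mathbb E\|\nabla F_i(x;\xi)-\nabla F_i(x';\xi)\|^2\le L^2\|x-x'\|^2$.
3. The eigenvalues of $W$ satisfy $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n>-1/3$.
4. $\mathbb E\|\nabla F_i(x;\xi)-\nabla f_i(x)\|^2\le\sigma^2$.

Put

$$r=\frac q{S_2},\qquad s=\frac{\sigma^2}{S_1},\qquad \zeta_0^2=\frac1n\sum_{i=1}^n\|\nabla f_i(0)-\nabla f(0)\|^2,\qquad b_n=\lambda_n-\sqrt{\lambda_n^2-\lambda_n},$$

$$C_1=\max\Big\{\frac1{1-|b_n|^2},\frac1{(1-\lambda_2)^2}\Big\},\qquad C_2=\max\Big\{\frac{\lambda_n^2}{(1-|b_n|)^2},\frac{\lambda_2^2}{(1-\sqrt{\lambda_2})^2(1-\lambda_2)}\Big\}.$$

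Assumption 1 gives $|b_n|<1$. The second entry of $C_2$ is omitted if $\lambda_2<0$.

**Remark 1.** We define $C_2$ and $\zeta_0$ as the proof in PLW requires. That proof derives the denominator $(1-|b_n|)^2$ in $C_2$ and then records it as $1-|b_n|^2$. The two versions of $C_2$ agree when $W\succeq0$, and Section 4 shows that the recorded one is wrong in general. PLW also print $\zeta_0$ as a mean of norms, but their bound on $\mathbb E\|X_1\|_F^2$ uses the root mean square.

### 3.2 Core Idea

Along an eigenvector of $W$, the disagreement satisfies $z_{k+1}=\lambda(2z_k-z_{k-1}+u_k)$. If $\lambda\ge0$, this is a damped oscillator, and its usual energy telescopes. If $-1/3<\lambda<0$, the absolute coefficients of $z_k$ and $z_{k-1}$ sum to less than one, so convexity applies directly.

The input $u_k$ is an increment of the gradient estimator. Each sampling error enters the estimator once, stays until the next refresh, and leaves once. These errors are orthogonal, so counting them bounds both the estimator's error and its increments.

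Several ingredients come from earlier work. The reduction to eigenvectors is from Tang et al. (2018). The first bound of Lemma 2 and the basic descent calculation are standard for SARAH and SPIDER. Closing inequalities between norms of whole trajectories is the small-gain method used by Nedić, Olshevsky, and Shi (2017). Gradient increments along the averaged iterates appear in Alghunaim and Yuan (2022), and our quantity $h$ is a trajectory version of the Hessian variance of Szlendak, Tyurin, and Richtárik (2022).

### 3.3 Convergence Rate Analysis

Assumption 1 holds throughout. All proofs are in the Supplementary Material.

**Lemma 1 (disagreement).**

$$[XP]^2\le\frac{C_1\eta^2(\zeta_0^2+s)}K+C_2\eta^2[\Delta G\,P]^2.$$

**Lemma 2 (estimator).** Let $E_k=G_k-\partial f(X_k)$ and $\tau=L^2[\Delta X]^2/S_2$. Then

$$[E]^2\le s+(q-1)\tau,\qquad [\Delta G\,P]^2\le2[\Delta\partial f(X)\,P]^2+3\Big(\frac sq+\tau\Big).$$

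**Lemma 3 (descent).** Let $h=[\Delta\partial f(\bar X)\,P]$ and $\rho^2=\frac1K\sum_{k=0}^{K-1}\mathbb E\|\bar g_k-\nabla f(\bar x_k)\|^2$. Then

$$\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla f(\bar x_k)\|^2+(1-L\eta)[\bar G]^2+\frac{h^2}{2L\eta}\le\frac{2(f(0)-\mathbb Ef(\bar x_K))}{\eta K}+\rho^2.$$

**Theorem 1.** Suppose that

$$48\,C_2L^2\eta^2\le1,\tag{2}$$

and that $L\eta\le1$ or $S_2\le q$. Then

$$\begin{aligned}&\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla f(\bar x_k)\|^2+\frac{1-L\eta-4rL^2\eta^2}{K}\sum_{k=0}^{K-1}\mathbb E\|\bar g_k\|^2\\ &\qquad\le\frac{2(f(0)-f^*)}{\eta K}+\frac{2\sigma^2}{S_1}+\frac{6(1+2r)C_1L^2\eta^2}{K}\Big(\zeta_0^2+\frac{\sigma^2}{S_1}\Big).\end{aligned}\tag{3}$$

If $L\eta\le1$, the first sum may also include $k=K$.

**Remark 2 (the theorem of PLW).** Put $\gamma=C_2L^2\eta^2$ and

$$D=1-48r\gamma,\qquad M=1-L\eta-6rL^2\eta^2\Big(1+\frac{4\gamma(1+6r)}D\Big).$$

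The vector $V_k\mathbf 1/n$ of PLW is our $\bar g_k$. With $D>0$ implicit, their Theorem 1 asserts

$$\begin{aligned}&\frac1K\sum_{k=1}^{K}\mathbb E\|\nabla f(\bar x_k)\|^2+\frac MK\sum_{k=0}^{K-1}\mathbb E\|\bar g_k\|^2\\ &\qquad\le\frac{2(f(0)-f^*)}{\eta K}+\Big(1+\frac{32\gamma}{nqD}+\frac{192\gamma}{nS_2D}\Big)\frac{2\sigma^2}{S_1}\\ &\qquad\quad+\frac{12(1+6r)C_1L^2\eta^2}{DK}\big(\sigma^2+\zeta_0^2+\|\nabla f(0)\|^2\big).\end{aligned}\tag{4}$$

This is a stationarity guarantee only when $M\ge0$, which forces $L\eta\le1$. For every $L\eta\le1$ satisfying (2), Theorem 1 implies (4) term by term, because $0<D\le1$.

If $S_2\le q$, condition (2) follows from $D>0$, so we have added no hypothesis. In that case we also cover $L\eta>1$, with the range $0\le k<K$ that the proof in PLW actually sums over. If $S_2>q$, condition (2) is an added hypothesis, and Section 4 shows that it cannot be dropped. It is part of the step-size rule in Corollary 1 of PLW.

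**Corollary 1.** Let $\sigma,\epsilon>0$, $q=S_2=\lceil\sigma/\epsilon\rceil$, and $S_1=q^2$. Let $\eta\le1/(3L)$ satisfy (2), and take $K=\lfloor l/\epsilon^2\rfloor+1$ for any

$$l\ge\frac{2(f(0)-f^*)}\eta+18C_1L^2\eta^2(\sigma^2+\zeta_0^2).$$

Then $\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla f(\bar x_k)\|^2\le3\epsilon^2$. Each worker draws at most $2lq\epsilon^{-2}+q^2$ samples and evaluates at most two gradients per sample.

**Remark 3.** The step size and the value of $l$ chosen by PLW satisfy these conditions. They measure cost in samples and treat $\sigma/\epsilon$ as an integer. Our count is then $2l\sigma\epsilon^{-3}+\sigma^2\epsilon^{-2}$, so their corollary follows.

## 4 Examples

This section justifies the two repairs. It is not used in the proof of Theorem 1.

Take $n=3$, $N=1$, $L=1$, exact gradients ($\sigma=0$), $0<\eta<1$, and

$$f_1(x)=-\tfrac12(x+1)^2,\qquad f_2(x)=f_3(x)=\tfrac14(x+1)^2,\qquad W=\lambda I+\tfrac{1-\lambda}3\mathbf 1\mathbf 1^T.$$

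Then $f\equiv0$, and Assumption 1 holds for $-1/3<\lambda<1$. By symmetry, $X_k=(\bar x_k+2z_k,\ \bar x_k-z_k,\ \bar x_k-z_k)$ for some $z_k$. We have $\bar g_k=-z_k$ and $(g_{k,1}-g_{k,2})/3=-(\bar x_k+1+z_k)/2$. Hence (1) gives $\bar x_{k+1}=\bar x_k+\eta z_k$ and

$$z_0=0,\qquad z_1=\frac{\lambda\eta}2,\qquad z_{k+1}=\lambda\Big(2+\frac\eta2\Big)z_k-\lambda\Big(1+\frac\eta2-\frac{\eta^2}2\Big)z_{k-1}.$$

If $D,M>0$, inequality (4) for all $K$ forces $\sum_kz_k^2<\infty$. But if one characteristic root is $\pm1$ and the other is $t$, then $|z_{k+1}-tz_k|=|z_1|>0$ for all $k$, so (4) fails. This happens in two ways.

**Without condition (2).** The choice $\lambda=1/(1+\eta^2/2)$ gives the root $1$. With $q$ fixed and $S_2\to\infty$, we have $D\to1$ and $M\to1-\eta>0$. The faulty step in PLW applies the factor $1/S_2$ to the second moment of an uncentered minibatch difference. That factor is valid only for the variance.

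**With the printed $C_2$.** The choice $\lambda=-1/(3+\eta-\eta^2/2)$ gives the root $-1$. As $\eta\to0$,

$$1-|b_n|^2\ge1-|b_n|\ge(1+3\lambda)/2\sim\eta/6.$$

The printed $C_2$ is therefore $\mathcal O(1/\eta)$. With that constant and $q=S_2$, condition (2) holds for small $\eta$, and $D,M\to1$.

## 5 Conclusion

The convergence of D-SPIDER-SFO follows from convexity, orthogonality, and a descent inequality. The argument covers the whole spectral range $\lambda_n>-1/3$, requires no uniform bound on data heterogeneity, and removes every factor $1/D$ from the original estimate.

## References

- Alghunaim, S. A., and Yuan, K. 2022. A unified and refined convergence analysis for non-convex decentralized learning. arXiv:2110.09993.
- Alghunaim, S. A., and Yuan, K. 2026. CED-EF: Compressed exact diffusion with error feedback for multi-agent learning. arXiv:2608.23013.
- Chen, H.; Wei, K.; and Luo, L. 2026. Decentralized non-convex stochastic optimization with heterogeneous variance. arXiv:2602.11789.
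- Fang, C.; Li, C. J.; Lin, Z.; and Zhang, T. 2018. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*.
- Li, Z.; Shi, W.; and Yan, M. 2019. A decentralized proximal-gradient method with network independent step-sizes and separated convergence rates. *IEEE Trans. Signal Process.*
- Nedić, A.; Olshevsky, A.; and Shi, W. 2017. Achieving geometric convergence for distributed optimization over time-varying graphs. *SIAM J. Optim.*
- Nesterov, Y. 2004. *Introductory Lectures on Convex Optimization*. Kluwer.
- Nguyen, L. M.; Liu, J.; Scheinberg, K.; and Takáč, M. 2017. SARAH: A novel method for machine learning problems using stochastic recursive gradient. *ICML*.
- Pan, T.; Liu, J.; and Wang, J. 2020. D-SPIDER-SFO: A decentralized optimization algorithm with faster convergence rate for nonconvex problems. *AAAI*. We refer to the version arXiv:1911.12665.
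- Sun, H.; Lu, S.; and Hong, M. 2020. Improving the sample and communication complexity for decentralized non-convex optimization: Joint gradient estimation and tracking. *ICML*.
- Szlendak, R.; Tyurin, A.; and Richtárik, P. 2022. Permutation compressors for provably faster distributed nonconvex optimization. *ICLR*. arXiv:2110.03300.
- Tang, H.; Lian, X.; Yan, M.; Zhang, C.; and Liu, J. 2018. D²: Decentralized training over decentralized data. *ICML*. arXiv:1803.07068.
- Wang, Z.; Ji, K.; Zhou, Y.; Liang, Y.; and Tarokh, V. 2019. SpiderBoost and momentum: Faster stochastic variance reduction algorithms. *NeurIPS*.
- Xin, R.; Khan, U. A.; and Kar, S. 2022. Fast decentralized nonconvex finite-sum optimization with recursive variance reduction. *SIAM J. Optim.* arXiv:2008.07428.
- Yuan, K.; Ying, B.; Zhao, X.; and Sayed, A. H. 2019. Exact diffusion for distributed optimization and learning, Part I. *IEEE Trans. Signal Process.*

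## Supplementary Material

### A.1 Basics

All iterates and estimates have finite second moments, by Assumption 1 and induction. Averaging the columns of (1) shows that $\bar x_{k+1}-\bar x_k+\eta\bar g_k$ does not depend on $k$. It vanishes at $k=-1$, so

$$\bar x_{k+1}=\bar x_k-\eta\bar g_k.\tag{5}$$

### A.2 Proof of Lemma 1

Let $p\perp\mathbf 1$ be a unit eigenvector of $W$ with eigenvalue $\lambda$. Put $z_k=X_kp$ and $u_k=-\eta(G_k-G_{k-1})p$. By (1),

$$z_0=0,\qquad z_1=\lambda u_0,\qquad z_{k+1}=\lambda(2z_k-z_{k-1}+u_k).$$

All sums in this proof run over $1\le k<K$. We claim that

$$\sum\|z_k\|^2\le C_1\|u_0\|^2+C_2\sum\|u_k\|^2.\tag{6}$$

*Case $\lambda\ge0$.* Let $d_k=z_k-z_{k-1}$, and write the energy in two ways:

$$H_k=(1-\lambda)\|z_k\|^2+\lambda\|d_k\|^2=\|z_k-\lambda z_{k-1}\|^2+\lambda(1-\lambda)\|z_{k-1}\|^2.$$

Since $z_{k+1}-\lambda z_k=\lambda d_k+(1-\lambda)\frac{\lambda u_k}{1-\lambda}$, convexity gives

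$$H_{k+1}\le\lambda\|d_k\|^2+\frac{\lambda^2\|u_k\|^2}{1-\lambda}+\lambda(1-\lambda)\|z_k\|^2=H_k-(1-\lambda)^2\|z_k\|^2+\frac{\lambda^2\|u_k\|^2}{1-\lambda}.$$

Summing, with $H_1=\lambda^2\|u_0\|^2$ and $H_K\ge0$, we get

$$\sum\|z_k\|^2\le\frac{\lambda^2}{(1-\lambda)^2}\|u_0\|^2+\frac{\lambda^2}{(1-\lambda)^3}\sum\|u_k\|^2.$$

This implies (6), because $\lambda\le\lambda_2\le\sqrt{\lambda_2}<1$.

*Case $\lambda<0$.* Let $\mu=1-3|\lambda|>0$. Then $z_{k+1}$ is the convex combination of $-z_k$, $z_{k-1}$, and $\lambda u_k/\mu$ with weights $2|\lambda|$, $|\lambda|$, and $\mu$. Hence

$$\|z_{k+1}\|^2\le2|\lambda|\|z_k\|^2+|\lambda|\|z_{k-1}\|^2+\frac{\lambda^2}\mu\|u_k\|^2.$$

Summing and rearranging, we get

$$\sum\|z_k\|^2\le\frac{\lambda^2}\mu\|u_0\|^2+\frac{\lambda^2}{\mu^2}\sum\|u_k\|^2.$$

Since $|\lambda|\le|\lambda_n|<1/3$, we have $|b_n|=|\lambda_n|+\sqrt{\lambda_n^2+|\lambda_n|}\ge3|\lambda|$. Thus $\mu\ge1-|b_n|$. Together with $\lambda^2(1+|b_n|)\le1$, this implies (6).

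Now sum (6) over an orthonormal eigenbasis of $\mathbf 1^\perp$, take expectations, and divide by $nK$. The lemma follows because $\frac1n\mathbb E\|G_0P\|_F^2\le\zeta_0^2+s$ by unbiasedness. ∎

### A.3 Proof of Lemma 2

Let $\delta_k=E_k$ at a refresh, and $\delta_k=E_k-E_{k-1}$ otherwise. Given the samples drawn before step $k$, each column of $\delta_k$ is a centered minibatch average. The $\delta_k$ are therefore orthogonal in mean square. By Assumption 1, the numbers $a_k=\frac1n\mathbb E\|\delta_k\|_F^2$ satisfy

$$a_k\le s\quad(q\mid k),\qquad \sum_{k<K,\ q\nmid k}a_k\le K\tau,\qquad \frac1n\mathbb E\|E_k\|_F^2=\sum_{j=q\lfloor k/q\rfloor}^ka_j.\tag{7}$$

Sum the last identity over $k<K$. Each $k$ contributes one refresh term, and every other $a_j$ occurs at most $q-1$ times. This proves the first bound.

For $k\ge1$, let $R_k=E_{k-1}$ at a refresh and $R_k=0$ otherwise. Then

$$\Delta G_k=\delta_k+\big(\Delta\partial f(X)_k-R_k\big).$$

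The bracket is determined before the samples of step $k$ are drawn, so

$$\mathbb E\|\Delta G_kP\|_F^2\le na_k+2\,\mathbb E\|\Delta\partial f(X)_kP\|_F^2+2\,\mathbb E\|R_k\|_F^2.\tag{8}$$

Let $m\le K/q$ be the number of refreshes with $1\le k<K$. By (7), both $\sum_{k=1}^{K-1}a_k$ and $\frac1n\sum_{k=1}^{K-1}\mathbb E\|R_k\|_F^2=\sum_{j=0}^{mq-1}a_j$ are at most $ms+K\tau$. Summing (8) proves the second bound. ∎

### A.4 Proof of Lemma 3

A convex function $\phi$ on $\mathbb R^N$ with $2L$-Lipschitz gradient satisfies

$$\phi(x+d)\ge\phi(x)+\langle\nabla\phi(x),d\rangle+\frac1{4L}\|\nabla\phi(x+d)-\nabla\phi(x)\|^2$$

(Nesterov 2004, Theorem 2.1.5). For $\phi=\frac L2\|\cdot\|^2-f_i$, this reads

$$f_i(x+d)\le f_i(x)+\langle\nabla f_i(x),d\rangle+\frac L2\|d\|^2-\frac1{4L}\|\nabla f_i(x+d)-\nabla f_i(x)-Ld\|^2.$$

Take $x=\bar x_k$ and $d=-\eta\bar g_k$, and average over $i$. Multiplication by $P$ removes the common column $Ld$ and does not increase the Frobenius norm. By (5),

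$$f(\bar x_{k+1})\le f(\bar x_k)-\eta\langle\nabla f(\bar x_k),\bar g_k\rangle+\frac{L\eta^2}2\|\bar g_k\|^2-\frac1{4Ln}\|\Delta\partial f(\bar X)_{k+1}P\|_F^2.$$

Substitute $2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2$, sum over $k<K$, take expectations, and multiply by $2/(\eta K)$. ∎

### A.5 Proof of Theorem 1

Put

$$y=L[XP],\qquad v=L\eta[\bar G],\qquad A=s+rv^2,\qquad T=\frac{C_1L^2\eta^2(\zeta_0^2+s)}K,\qquad Q=12T+h^2.$$

By (5), $L[\Delta\bar X]\le v$. Hence $h\le v$, and the orthogonal decomposition of $\Delta X$ gives $\tau\le(v^2+4y^2)/S_2$.

The sequence $B=\partial f(X)-\partial f(\bar X)$ has $[B]\le y$, and $\bar g_k-\nabla f(\bar x_k)$ is the column mean of $E_k+B_k$. Therefore

$$\rho\le[E]+y,\qquad [\Delta\partial f(X)\,P]^2\le(h+2y)^2\le2h^2+8y^2.$$

Lemma 1 and (2) give $48y^2\le48T+[\Delta G\,P]^2$. Inserting the preceding estimates into Lemma 2, we obtain

$$\Big(32-\frac{12}{S_2}\Big)y^2\le\frac{3A}q+4Q,\qquad [E]^2\le A+\frac{4(q-1)}{S_2}y^2.\tag{9}$$

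If $S_2=1$, then $q=r$, and (9) gives

$$\rho^2\le\tfrac54[E]^2+5y^2\le\tfrac54A+5qy^2\le2A+rQ.$$

If $S_2\ge2$, then (9) gives $y^2\le\frac A{8q}+\frac Q6$. The number $w=3+6(q-1)/S_2$ is at most $\min\{3q,\,3+6r\}$, so

$$\rho^2\le\tfrac32[E]^2+3y^2\le\tfrac32A+wy^2\le2A+\big(r+\tfrac12\big)Q.$$

In both cases, since $h\le v$,

$$\rho^2\le2s+3rv^2+\tfrac12h^2+6(1+2r)T.$$

Insert this into Lemma 3. If $L\eta\le1$, the term $\frac12h^2$ is absorbed by $h^2/(2L\eta)$ on the left. If $S_2\le q$, it is at most $rv^2$. Since $f(\bar x_K)\ge f^*$, we obtain (3).

Finally, one gradient step with step size $1/L$ shows that $f(\bar x_K)\ge f^*+\frac1{2L}\|\nabla f(\bar x_K)\|^2$. Using this bound instead adds $\frac1{L\eta K}\mathbb E\|\nabla f(\bar x_K)\|^2$ to the left side of (3), which proves the last assertion. ∎

### A.6 Proof of Corollary 1

Here $r=1$ and $L\eta\le1/3$, so $1-L\eta-4L^2\eta^2>0$. The right side of (3) is at most $l/K+2\epsilon^2\le3\epsilon^2$.

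There are at most $1+(K-1)/q$ refreshes, each using $q^2$ samples per worker. There are at most $K-1$ other steps, each using $q$ samples. The total is at most $2(K-1)q+q^2\le2lq\epsilon^{-2}+q^2$. ∎
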